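\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\real}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Hinf}{H^\infty}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mean}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\newtheorem{prob}{\bf Problem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newtheorem{coro}{\bf Corollary}

\begin{document}

\title[$H^\infty$ Optimal Causal Cubic Splines by Averaging]
{$H^\infty$ Optimal Causal Cubic Spline Interpolation by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nagahara and Yamamoto found in closed form the causal and stable filter
that best inverts the sampled cubic B-spline in the unweighted $H^\infty$
norm, for a given integer delay. Their proof passes through an
interpolation problem and the maximum modulus principle. We prove their
theorem, with uniqueness, by expanding one square and averaging it over
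the unit circle. No complex function theory is needed: the sampled spline
is a unit delay times a positive function, and a strictly causal filter has
mean zero. Averaging over finitely many points instead solves the same
unweighted cubic problem for FIR (finite impulse response) filters of any
prescribed length, a case that they treated numerically. We also shorten the
proof of their reconstruction bound for square integrable one-sided
splines, and obtain it with constant one.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Polynomial splines are a standard means of passing from samples to a smooth
signal \cite{Sch73,Uns99}. The spline through given samples is obtained by
a digital filter followed by a B-spline expansion. For cubic splines the
exact stable filter depends on infinitely many future samples
\cite{UnsAldEde93}. A system running in real time must therefore accept
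both a delay and an error.

Several causal designs are available. They include constrained least
squares \cite{UnsEde94}, windowing of the exact filter \cite{VrcVai01},
and a change of the basis function \cite{BluTheUns04}. When little is known
about the input, it is natural to minimize the error for the worst input,
which leads to the $\Hinf$ criterion \cite{Zam81}. This criterion has also
been studied for the related problem of channel equalization
\cite{ErdHasKai00}.

Nagahara and Yamamoto \cite{NagYam11} applied it to spline interpolation.
Their main result \cite[Proposition~1]{NagYam11} gives the optimal filter
for the cubic spline, with no frequency weight and with an integer delay
$d\geq0$, and shows that the optimal error is $(2-\sqrt3)^d$. Their proof
solves for the filter in terms of the error, translates stability of the
filter into an interpolation condition at a point outside the unit circle,
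and solves this Nevanlinna--Pick problem by the maximum modulus principle.
For FIR filters they use a linear matrix inequality (LMI); see also
\cite{Nag13}. We know of no other proof of the closed form.

This note gives a direct proof. We check that their filter has a constant
error. If another filter did as well, the difference of the two would
satisfy an inequality whose left side is non-negative and whose right side
has mean zero. The difference must then vanish. This one step gives
optimality and uniqueness together, and it uses no theorem beyond
$\int_0^{2\pi}e^{-jn\theta}\dd\theta=0$ for $n\geq1$. The same step, with a
finite sum for the integral, gives the optimal FIR filter for the
unweighted cubic problem.

The filter and its optimal value are due to \cite{NagYam11}. The general
idea of certifying a best uniform approximation by an average over the
points of largest error is also classical: it goes back to Kolmogorov
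\cite{Kol48} and to the extremal signatures of Rivlin and Shapiro
\cite{RivSha61}. Our observation is that for the cubic spline the plain
average suffices, once a positive factor has been divided out. No result of
these papers is used below.

Section~\ref{sec:spline} recalls the interpolation system.
Section~\ref{sec:causal} states the problem and solves it; the new proof of
the main result is all in Section~\ref{subsec:cubic}.
Section~\ref{sec:analysis} treats the reconstruction error,
Section~\ref{sec:example} works out an example, and
Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}
The following conventions are used.
\begin{description}
\item[Causal and stable filter] a series
 $\psi(z)=\sum_{n\geq0}a_nz^{-n}$ with real $a_n$ and
 $\sum_n|a_n|<\infty$. Every real proper rational function with poles in
 the open unit disc is of this form.
\item[FIR of degree at most $M$] a filter with $a_n=0$ for $n>M$.
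\item[$\|f\|_\infty$] the maximum of $|f(e^{j\theta})|$ over
 $\theta\in[0,2\pi]$, where $j=\sqrt{-1}$.
\item[$\mean{f}$] the mean
 $\frac1{2\pi}\int_0^{2\pi}f(e^{j\theta})\,\dd\theta$.
\item[$\alpha$] the number $-2+\sqrt3$. It satisfies
 $\alpha^2+4\alpha+1=0$ and $-1<\alpha<0$.
\end{description}

\section{Spline interpolation}
\label{sec:spline}

Let $b(t)$ be a B-spline, placed so that $b(n)=0$ for all integers $n<0$,
and consider the spline
\begin{equation}
\label{eq:x}
x(t)=\sum_{n\geq0}c(n)\,b(t-n),\quad t\in\real.
\end{equation}
Its samples $x(n)$ are the output of the FIR filter
\[
\phi(z):=\sum_{n\geq0}b(n)z^{-n}
\]
driven by $c$. To rebuild $x$, one passes the samples through a filter
$\psi(z)=\sum_{n\geq 0}a_nz^{-n}$ and forms
\begin{equation}
\label{eq:y}
y(t)=\sum_{n\geq0}\tilde c(n)\,b(t-n),\qquad
\tilde c(n):=\sum_{k=0}^n a_k\,x(n-k).
\end{equation}
If $\psi(z)\phi(z)=z^{-d}$, then $y(t)=x(t-d)$.

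For the cubic B-spline centered at $t=1$ we get the filter studied in
\cite{NagYam11},
\begin{equation}
\label{eq:phi}
\phi(z)=\frac{1+4z^{-1}+z^{-2}}{6}
=-\frac{(z^{-1}-\alpha)(1-\alpha z^{-1})}{6\alpha}.
\end{equation}
On the unit circle $z=e^{j\theta}$ it is a delay times a positive function:
\begin{equation}
\label{eq:p}
\phi=z^{-1}p,\qquad p:=\frac{2+\cos\theta}{3}>0.
\end{equation}

\section{Causal spline interpolation by $\Hinf$ optimization}
\label{sec:causal}

\subsection{The design problem}
Throughout this section $\phi$ is the cubic filter (\ref{eq:phi}). The
exact inverse $z^{-d}/\phi$ has a pole at $z=1/\alpha$, so it cannot be
both causal and stable. We therefore consider the unweighted case of
\cite[Problem~2]{NagYam11}.

\begin{prob}
\label{prob:main}
For an integer $d\geq0$, minimize
\[
J(\psi):=\|E\|_\infty,\qquad E(z):=z^{-d}-\psi(z)\phi(z),
\]
over all causal and stable filters $\psi$.
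\end{prob}

\subsection{$\Hinf$ optimal cubic spline}
\label{subsec:cubic}

By (\ref{eq:phi}) and the finite geometric sum,
\begin{equation}
\label{eq:psistar}
\psi_*(z):=\frac{z^{-d}-\alpha^d}{\phi(z)}
=-\frac{6}{1-\alpha z^{-1}}\sum_{k=0}^{d-1}\alpha^{k+1}z^{-(d-1-k)}.
\end{equation}
This filter is causal and stable since $|\alpha|<1$, and its error is the
constant $\alpha^d$.

Let $\psi$ be any causal and stable filter with $J(\psi)\leq|\alpha|^d$,
and put $h:=z^{-1}(\psi_*-\psi)$. By (\ref{eq:p}), the error of $\psi$ on
the unit circle is $E=\alpha^d+ph$. Expanding $|E|^2\leq\alpha^{2d}$ and
dividing by $p$ gives
\begin{equation}
\label{eq:key}
p\,|h|^2\leq-2\alpha^d\re h.
\end{equation}
The series $h$ has no constant term, so the right side has mean zero. The
left side is continuous and non-negative, so it vanishes identically.
Hence $\psi=\psi_*$.

This completes the proof of the following statement, which is
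\cite[Proposition~1]{NagYam11}. To recover the notation used there, put
$\alpha_1=1/\alpha$ and $\alpha_2=\alpha$ in (\ref{eq:psistar}).

\begin{prop}
\label{prop:main}
Let $d\geq0$ be an integer, let $\phi$ be the cubic filter
{\rm(\ref{eq:phi})}, and let $\alpha_1=-2-\sqrt3$, $\alpha_2=-2+\sqrt3$.
Problem~\ref{prob:main} has exactly one solution,
\[
\psi_*(z)=-\frac{6z^2}{\alpha_1^dz^d(z-\alpha_2)}
\sum_{k=0}^{d-1}\alpha_1^{d-1-k}z^k,
\]
and $J(\psi_*)=|\alpha_1|^{-d}$. For $d=0$ the sum is empty and $\psi_*=0$.
\end{prop}

\begin{remark}
The proof is unchanged if $\psi$ ranges over all of $\Hinf$, that is, over
the bounded measurable functions on the circle whose Fourier series
contain only $1,z^{-1},z^{-2},\ldots$, with real or complex coefficients.
The maximum in $J$ is then an essential supremum, and (\ref{eq:key}) holds
almost everywhere.
\end{remark}

\begin{remark}
The weight $1/p$ is a multiple of the Poisson kernel at $\alpha$, which
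links the argument to the maximum modulus principle. However, we do not
need the Poisson formula, or even the integral of this weight, because
$1/p$ cancels against $\phi$. Nor do we need to decide which errors come
from stable filters, or to evaluate an error off the circle.
\end{remark}

\subsection{FIR filter design via a finite average}
\label{subsec:FIR}

We now restrict $\psi$ to FIR filters of degree at most $M\geq0$. Put
\[
L:=M+2,\qquad \rho:=|\alpha|=2-\sqrt3,\qquad u_n:=\rho^{-n}-\rho^n,
\]
and suppose first that $0\leq d\leq L$. In place of the constant
$\alpha^d$ we take the error
\begin{equation}
\label{eq:EM}
E_M(z):=(-1)^d\,\frac{u_{L-d}+u_d\,(-z)^{-L}}{u_L}.
\end{equation}
Since $u_{L-d}+u_d\rho^{\pm L}=u_L\rho^{\pm d}$, the polynomial
$z^{-d}-E_M$ in $z^{-1}$ vanishes at both zeros $z^{-1}=-\rho^{\pm1}$ of
$\phi$. Its degree is at most $L$, so
\begin{equation}
\label{eq:psiM}
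\psi_M:=\frac{z^{-d}-E_M}{\phi}
\end{equation}
is FIR of degree at most $M$. On the $L$ points
$\Omega:=\{z:(-z)^L=1\}$, the error $E_M$ equals the real constant
\[
\gamma:=(-1)^d\,\frac{u_{L-d}+u_d}{u_L}
=(-1)^d\,\frac{\rho^d+\rho^{L-d}}{1+\rho^L}.
\]
As $u_d,u_{L-d}\geq0$, the triangle inequality gives
$J(\psi_M)=|\gamma|$.

Let $\psi$ be FIR of degree at most $M$ with $J(\psi)\leq|\gamma|$, and put
$h:=z^{-1}(\psi_M-\psi)$. On $\Omega$ we have $E=\gamma+ph$, and therefore
$p|h|^2\leq-2\gamma\re h$ as before. Now $h$ is a combination of
$z^{-1},\ldots,z^{-(L-1)}$, each of which sums to zero over $\Omega$. Hence
$h=0$ on $\Omega$. The polynomial $\psi_M-\psi$ in $z^{-1}$ then has $L$
zeros and degree at most $L-2$, so $\psi=\psi_M$.

If instead $d>L$, then $\psi\phi$ has no term in $z^{-d}$. Thus
$J(\psi)^2\geq\mean{|E|^2}=1+\mean{|\psi\phi|^2}$, which exceeds
$J(0)^2=1$ unless $\psi=0$. We have proved the following.

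\begin{prop}
\label{prop:FIR}
Let $M,d\geq0$ be integers and let $\phi$ be the cubic filter
{\rm(\ref{eq:phi})}. Among FIR filters of degree at most $M$, exactly one
minimizes $J$. If $d\leq M+2$, it is the filter $\psi_M$ in
{\rm(\ref{eq:psiM})}, and
\[
J(\psi_M)=\frac{\rho^d+\rho^{M+2-d}}{1+\rho^{M+2}},\qquad \rho=2-\sqrt3.
\]
If $d>M+2$, it is the zero filter, and the minimum is $1$.
\end{prop}

\begin{remark}
By (\ref{eq:EM}), the impulse response of the error vanishes at times
$1,\ldots,M+1$. So $\psi_M$ is a zero-forcing equalizer, of the kind that
Lucky \cite{Luc65} studied under the peak distortion criterion. When
$L=2d$, we have $z^dE_M=T_d(\cos\theta)/T_d(-2)$ with $T_d$ the Chebyshev
polynomial, and the optimality of $\psi_M$ is essentially Chebyshev's
classical extremal property. We have not seen
Proposition~\ref{prop:FIR} stated for general $M$ and $d$.
\end{remark}

\section{Performance analysis}
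\label{sec:analysis}

In this section $b$ is a B-spline of any order, placed as in
Section~\ref{sec:spline}, and $E$ and $J$ are formed with its filter
$\phi$. In \cite[Proposition~3]{NagYam11}, Riesz basis inequalities are used
to bound the relative reconstruction error by $\lambda J(\psi)$, with a
constant $\lambda$ depending on the spline. These inequalities can be
avoided, because the error filter acts directly on the analog signal.

\begin{prop}
\label{prop:performance}
Let $x\in L^2(\real)$ have the form {\rm(\ref{eq:x})}, let $\psi$ be causal
and stable, and let $y$ be given by {\rm(\ref{eq:y})}. For an integer
$d\geq0$, write $E(z)=\sum_{k\geq0}e_kz^{-k}$. Then
\begin{equation}
\label{eq:analog}
x(t-d)-y(t)=\sum_{k\geq0}e_k\,x(t-k),
\end{equation}
and $\|x(\cdot-d)-y\|_{L^2}\leq J(\psi)\|x\|_{L^2}$.
\end{prop}

\begin{proof}
Write $\psi\phi=\sum_{k\geq0}g_kz^{-k}$. Then $\tilde c$ is the convolution
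of $g$ and $c$, so
\[
y(t)=\sum_{k\geq0}\sum_{m\geq0}g_k\,c(m)\,b(t-k-m)
=\sum_{k\geq0}g_k\,x(t-k).
\]
For each $t$ these sums are finite, since $b$ has compact support. This
gives (\ref{eq:analog}). As $\sum_k|e_k|<\infty$, the series in
(\ref{eq:analog}) also converges in $L^2$. Its Fourier transform is
$E(e^{j\omega})\hat x(\omega)$, and Plancherel's theorem gives the bound.
\end{proof}

The constant one cannot be lowered, as $\psi=0$ shows. We also recover the
convergence for large delay stated in \cite[Corollary~1]{NagYam11}, with the
exact error in the cubic case.

\begin{coro}
Let $x\in L^2(\real)$ be non-zero and of the form {\rm(\ref{eq:x})}.
\begin{enumerate}
\item For the cubic spline and $\psi=\psi_*$, we have
$y(t)=x(t-d)-\alpha^dx(t)$. Hence
$\|x(\cdot-d)-y\|_{L^2}/\|x\|_{L^2}=(2-\sqrt3)^d$.
\item For a spline of any order, the infimum of
$\|x(\cdot-d)-y\|_{L^2}$ over causal FIR filters $\psi$ tends to $0$ as
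$d\to\infty$.
\end{enumerate}
\end{coro}

\begin{proof}
The first claim is (\ref{eq:analog}) with $E=\alpha^d$. For the second,
put $r_\varepsilon:=\bar\phi/(|\phi|^2+\varepsilon)$ on the circle. Then
$1-r_\varepsilon\phi=\varepsilon/(|\phi|^2+\varepsilon)$ is bounded by $1$,
and it tends to $0$ as $\varepsilon\downarrow0$ except at the finitely many
zeros of $\phi$. By dominated convergence,
\[
I(r):=\int_\real\bigl|1-(r\phi)(e^{j\omega})\bigr|^2\,
|\hat x(\omega)|^2\,\dd\omega
\]
tends to $0$ along $r=r_\varepsilon$. The Fej\'er means of $r_\varepsilon$
have real coefficients and converge to it uniformly. So $I(r)$ can be made
arbitrarily small with $r=\sum_{|n|\leq K}r_nz^{-n}$ and real $r_n$. For
every $d\geq K$, the filter $\psi=z^{-d}r$ is causal and FIR, with
$|E|=|1-r\phi|$. By (\ref{eq:analog}) its squared error is $I(r)/2\pi$.
\end{proof}

\section{Design example}
\label{sec:example}

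Take the cubic spline with $d=3$, as in \cite[Section~5]{NagYam11}.
Proposition~\ref{prop:main} gives
\[
\psi_*(z)=-\frac{6(\alpha^3+\alpha^2z^{-1}+\alpha z^{-2})}{1-\alpha z^{-1}},
\qquad J(\psi_*)=26-15\sqrt3\approx0.019238.
\]
For five taps we have $M=4$, $L=6$ and $u_3/u_6=1/52$.
Proposition~\ref{prop:FIR} gives
\[
\psi_4(z)=\frac{3-12z^{-1}+45z^{-2}-12z^{-3}+3z^{-4}}{26},\qquad
E_4(z)=-\frac{1+z^{-6}}{52},
\]
as one can confirm by multiplying out $\psi_4\phi$. Thus
$J(\psi_4)=1/26$. Table~\ref{tab:FIR} sets this filter beside the numerical
LMI solution reported in \cite{NagYam11}. The coefficients agree to within
$2\times10^{-4}$, and the exact filter has a slightly smaller error.

\begin{table}[ht]
\caption{Five-tap filters for the cubic spline with $d=3$}
\label{tab:FIR}
\begin{tabular}{|c|r|r|}\hline
 & Proposition~\ref{prop:FIR} & LMI \cite{NagYam11}\\\hline
$a_0$ & $0.1153846$ & $0.1152359$\\
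$a_1$ & $-0.4615385$ & $-0.4614954$\\
$a_2$ & $1.7307692$ & $1.7307475$\\
$a_3$ & $-0.4615385$ & $-0.4614951$\\
$a_4$ & $0.1153846$ & $0.1152352$\\\hline
$J$ & $0.038462$ & $0.038597$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

The closed form of Nagahara and Yamamoto for the unweighted cubic problem
follows, with uniqueness, from averaging the inequality (\ref{eq:key}) over
the unit circle. Averaging over $M+2$ equally spaced points gives the
optimal FIR filter of degree at most $M$.

Both arguments start from an explicit filter whose error is constant on the
averaging set. We have not given such filters for splines of higher order
or for a general frequency weight. For those problems the numerical designs
of \cite{NagYam11} remain available.

\end{document}
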